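# Exact size and power of goodness-of-fit tests based on weighted sup-functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepanova and Pavlenko showed that the supremum test with an iterated-logarithm weight has full power against sparse normal and chi-square mixtures strictly above the Ingster boundary. We find its asymptotic power for every sequence of mixing proportions, including those on the boundary. The formula gives a necessary and sufficient condition for full power, with exact constants. We characterize the upper-class weights that attain the boundary, and show that in the moderately sparse range the best threshold constant over all weights is $\sqrt2-1$. We also settle the open problem of these authors on the rate of convergence under the null hypothesis. For their weight the Kolmogorov distance is asymptotic to an explicit multiple of $1/\log\log n$. The suggested rate $n^{-1/2}$ fails for every weight that attains the boundary. At a fixed level it holds for the weight $(u(1-u))^\tau$ exactly when $\tau\le1/3$.

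## 1. Introduction

A weight that vanishes at the end-points makes the Kolmogorov–Smirnov test sensitive to a small number of unusually small $p$-values. M. Csörgő, S. Csörgő, Horváth and Mason [3] proved that the weighted supremum has a nondegenerate limit precisely for the Erdős–Feller–Kolmogorov–Petrovski (EFKP) upper-class functions. We call the resulting procedures CsCsHM tests.

Stepanova and Pavlenko [21] applied these tests to sparse mixtures. Their Theorems 4.1 and 4.2 state that, with the iterated-logarithm weight, the test of asymptotic level $\alpha$ has power tending to one strictly above the boundary of Ingster [10]. This locates the smallest detectable mixing proportion only up to a factor $n^{o(1)}$. The accuracy of the level is left as an open problem in their Section 3.2, where the rate $n^{-1/2}$ is suggested. In this paper we sharpen their theorems by determining both error probabilities.

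Section 2 describes the tests, the models and earlier work. Section 3 gives the rate of convergence under the null hypothesis. Section 4 contains the power formula, which is our main result, and its complement for arbitrary weights. Comments are collected in Section 5 and proofs in Section 6. Section 7 is a short summary.

Throughout, $L=\log\log n$ and $w=u(1-u)$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $B$ is a Brownian bridge. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

## 2. Statement of the problem and motivation

### 2.1. Test statistics and weights

Let $\mathbb G_n$ be the empirical distribution function of iid $p$-values $Y_1,\dots,Y_n$, which are uniform under the null hypothesis. Put
$$T_n^+(q)=\sup_{0<u<1}\frac{\sqrt n(\mathbb G_n(u)-u)}{q(u)},\qquad T_n(q)=\sup_{0<u<1}\frac{\sqrt n\,|\mathbb G_n(u)-u|}{q(u)} .$$
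An *EFKP weight* $q$ is symmetric about $1/2$, bounded away from zero on compact subsets of $(0,1)$, nondecreasing near zero, and satisfies $\limsup_{u\to0}|B(u)|/q(u)<\infty$ almost surely. Such a weight has $q(u)/\sqrt u\to\infty$ as $u\to0$. Under the null hypothesis, $T_n^+(q)$ and $T_n(q)$ converge in law to $\sup B/q$ and $\sup|B|/q$ (see [3, Theorems 3.3 and 4.2.3] and [21, Proposition 3.1]). We denote the two limit distribution functions by $G$ and $H$.

Our exact formulas concern the family
$$q(u)=w^\tau\bigl(a+\log\log(1/w)\bigr)^\sigma,\qquad a\ge0, \tag{2.1}$$
where either $0<\tau<1/2$ and $\sigma\in\mathbb R$, or $\tau=1/2$ and $\sigma\ge1/2$. It contains all the examples of EFKP weights in [21].

When $\tau=\sigma=1/2$ we write $q_a$, so that $q_0$ is the weight recommended in [21]. Set $x_0=\sqrt2$ for $q_a$, and $x_0=0$ for the other weights (2.1). We shall see that $G$ and $H$ are continuous and vanish at $x_0$. Hence every asymptotic critical value exceeds $x_0$.

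### 2.2. Sparse mixtures

We test $\varepsilon_n=0$ in either of the models
$$(1-\varepsilon_n)N(0,1)+\varepsilon_nN(\mu_n,1),\qquad (1-\varepsilon_n)\chi^2_\nu(0)+\varepsilon_n\chi^2_\nu(\mu_n^2),$$
with $\nu$ fixed. Let $\bar F_\mu$ be the survival function of $N(\mu,1)$ in the first model, and of the square root of a $\chi^2_\nu(\mu^2)$ variable in the second. The $p$-values have distribution function $(1-\varepsilon_n)u+\varepsilon_nK_n(u)$, where
$$K_n(u)=\bar F_{\mu_n}(z(u))\ge u,\qquad z(u)=\bar F_0^{-1}(u).$$
For $\varepsilon_n=n^{-\beta}$ and $\mu_n=\sqrt{2r\log n}$, the Ingster boundary is $r=\rho(\beta)$. Here $\rho(\beta)=\beta-1/2$ for $1/2<\beta\le3/4$, and $\rho(\beta)=(1-\sqrt{1-\beta})^2$ for $3/4<\beta<1$.

### 2.3. Earlier work and motivation

Donoho and Jin [7] proved that higher criticism has full power for $r>\rho(\beta)$, and asked what happens at the critical point. Their theorem was extended to other statistics and models by Jager and Wellner [11], Cai and Wu [1], and Ditzhaus [5].

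Three finer results are closest to ours.

- Ditzhaus and Janssen [6] showed that higher criticism has no power on the boundary, at alternatives where the likelihood ratio test has nontrivial power.
- Dümbgen and Wellner [8] constructed a test with an additive iterated-logarithm correction. It is consistent when the ratio of the drift to an iterated-logarithm envelope tends to infinity.
- Porter and Stewart [18] made a higher-order comparison. In the normal location mixture it gives the generalized likelihood ratio test an edge over higher criticism.

To our knowledge, the limiting power of a CsCsHM test has not been found in the range where it passes from $\alpha$ to one. Nor has the best threshold constant over all weights.

Under the null hypothesis, the smallest $p$-value is known to give higher criticism a heavy tail [7, Section 3]. The contributions of individual order statistics are computed in [9], and moderate deviations of weighted suprema are studied in [2]. For random walks and Lipschitz boundaries, Nagaev [17] obtained the rate $n^{-1/2}$. That theorem does not apply to boundaries that close up at the end-points, as ours do.

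## 3. Rate of convergence under the null hypothesis

**Theorem 3.1.** *Let $q$ be as in (2.1), fix $x>x_0$, and put $\theta_n=n^{1-1/(2\tau)}(xL^\sigma)^{-1/\tau}$. Under the null hypothesis,*
$$\begin{aligned}
\mathbf P(T_n^+(q)<x)&=G(x)-(G(x)+o(1))\,\theta_n+O(n^{-1/2}),\\
\mathbf P(T_n(q)<x)&=H(x)-(2H(x)+o(1))\,\theta_n+O(n^{-1/2}).
\end{aligned}$$
*For $q=q_a$, moreover,*
$$\begin{aligned}
\sup_x|\mathbf P(T_n^+(q_a)<x)-G(x)|&\sim\frac{1}{\log\log n}\max_{x>0}\frac{G(x)}{x^2},\\
\sup_x|\mathbf P(T_n(q_a)<x)-H(x)|&\sim\frac{2}{\log\log n}\max_{x>0}\frac{H(x)}{x^2}.
\end{aligned}$$

The second part answers the question in [21]. If $G(x)=1-\alpha$, the test in their Theorem 4.1 has size
$$\alpha+\frac{1-\alpha+o(1)}{x^2\log\log n}.$$

*Remark 3.1.* For a weight (2.1) and a fixed level $\alpha\in(0,1)$, the size is $\alpha+O(n^{-1/2})$ if and only if $\tau<1/3$, or $\tau=1/3$ and $\sigma\ge0$.

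## 4. Power at the Ingster detection boundary

Let $q$ be as in (2.1) with $\tau=1/2$, and reject when $T_n^+(q)\ge x_n$. Define
$$D_n=\sqrt n\,\varepsilon_n\frac{\bar F_{\mu_n}(2\mu_n)}{\sqrt{\bar F_0(2\mu_n)}},\qquad m_n=n\varepsilon_nK_n\Bigl(\frac1{nx_n^2L^{2\sigma}}\Bigr).$$
To first order, $D_n$ is the height of the peak of the standardized drift, and $m_n$ is the expected number of signals strong enough to cause rejection on their own. Further, put
$$\ell_n=\log(2\mu_n^2),\qquad \kappa_n=x_n(a+\ell_n)^\sigma-\sqrt{\ell_n},\qquad \lambda_n=\frac{\ell_n^{1/4}}{\sqrt{\kappa_n}}\exp\bigl\{\sqrt{\ell_n}(D_n-\kappa_n)\bigr\}.$$
Finally, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and let
$$\Psi_\gamma(m)=\mathbf P(\Gamma_k>mk^{2\gamma}\text{ for all }k\ge1).$$

**Theorem 4.1.** *In either model, let $\mu_n=\sqrt{2r_n\log n}$ with $r_n\to r\in(0,1)$. If $r=1/4$, assume $r_n=1/4+O(L/\log n)$. Let $G(x_n)\to1-\alpha\in(0,1)$. Then, for every sequence $\varepsilon_n\in(0,1)$,*
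$$\mathbf P(T_n^+(q)\ge x_n)=1-(1-\alpha)\Pi_n+o(1),\qquad
\Pi_n=\begin{cases}e^{-\lambda_n},&r<1/4,\\ (1-m_n)_+\,e^{-\lambda_n/2},&r=1/4,\\ \Psi_{1-\sqrt r}(m_n),&r>1/4.\end{cases}$$

If $\varepsilon_n=n^{-\beta}$ and $r>\rho(\beta)$, then $D_n$ (for $r\le1/4$) or $m_n$ (for $r>1/4$) grows like a power of $n$. Theorems 4.1 and 4.2 and Remark 4.2 of [21] are therefore special cases.

*Remark 4.1.* For $q_a$ and a fixed critical value $x$, the power tends to one if and only if
$$\sqrt{\ell_n}\bigl(D_n-(x-1)\sqrt{\ell_n}\bigr)\to\infty\quad(r\le1/4),\qquad m_n\to\infty\quad(r>1/4).$$
At $r=1/4$ this uses the relation $m_n\sim D_n/(x\sqrt L)$, proved in Section 6.

*Remark 4.2.* Take the normal model, the weight $q_a$, a fixed $x$ and $\varepsilon_n=n^{-\beta}$, and write $\rho=\rho(\beta)$. Mills' ratio turns Theorem 4.1 into an expansion of the boundary of the test.

For $\beta\le3/4$, let
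$$r_n=\rho+\frac{\frac14L+\frac12\log L+y}{\log n}.$$
Then $D_n/\sqrt L\to A=e^y(\pi\rho)^{-1/4}$. The power tends to one if $A>x-1$. If $A<x-1$, it tends to $\alpha$ for $\beta<3/4$, and to $\alpha+(1-\alpha)A/x$ for $\beta=3/4$.

For $\beta>3/4$, let $\gamma=\sqrt{1-\beta}$ and
$$r_n=\rho+\frac{\frac{\rho}{2\gamma}L+\sqrt\rho\log L+y}{\log n}.$$
The power tends to $1-(1-\alpha)\Psi_\gamma\bigl(\gamma^{-1}(4\pi)^{-\sqrt\rho/2}x^{-2\gamma}e^{\gamma y/\sqrt\rho}\bigr)$.

We next ask what can be gained by changing the weight. No smoothness or regular variation is assumed.

**Theorem 4.2.** *Let $q$ be any EFKP weight. Reject when $T_n^+(q)\ge x$, where $\mathbf P(\sup B/q\ge x)=\alpha\in(0,1)$. In either model, with $\mu_n=\sqrt{2r\log n}$, the following hold.*

*(a) The test has full power against $\varepsilon_n=n^{-\beta}$ for all $\beta\in(1/2,1)$ and $r\in(\rho(\beta),1)$ if and only if $\log q(u)/\log u\to1/2$ as $u\to0$.*

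*(b) In that case, under the null hypothesis, $\sup_y|\mathbf P(T_n^+(q)\le y)-G(y)|\ge n^{-o(1)}$.*

*(c) If $r<1/4$ and $\limsup D_n/\sqrt L<\sqrt2-1$, the lower limit of the power is at most $\alpha$.*

*(d) The constant in (c) is sharp. Given $\alpha$ and $\eta>0$, there is an $a$ such that the test with weight $q_a$ has full power whenever $r<1/4$ and $\liminf D_n/\sqrt L\ge\sqrt2-1+\eta$.*

## 5. Further remarks

The simulated 5% point for $q_0$ in [21] is $x=4.14$. With this value, the threshold constant for $r<1/4$ is $3.14$, against the optimal $\sqrt2-1\approx0.41$. Since $D_n$ is linear in $\varepsilon_n$, passing to $q_a$ lowers the detectable proportion by a factor of up to about $7.6$. This gain is asymptotic, and requires $L$ to be large compared with $a$. The constant $a$ plays a role similar to that of the additive correction in [8].

The optimality in Theorem 4.2 is within the class of CsCsHM tests with a weight independent of $n$. We do not claim it among all tests; compare [18].

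At $x=4.14$ and $n=10^6$, the leading term of the size error is about $0.02$. Exact critical values, which can be computed by the recursion in [14], are therefore preferable. Theorem 4.1 covers them too.

Several devices in the proofs are classical. The passage to the Ornstein–Uhlenbeck process follows [3, 4, 21], and the blocking argument is standard in extreme value theory [16]. The comparison of crossing probabilities through the heat equation goes back to Kolmogorov and Petrovski.

## 6. Proofs

### 6.1. Preliminaries

Let $U_1,\dots,U_n$ be iid uniform variables. Put $N(u)=\#\{i:U_i\le u\}$ and $e_n(u)=(N(u)-nu)/\sqrt n$.

We also regard functions of $u$ as functions of $t=\log((1-u)/u)$. Then $X(t)=B(u)/\sqrt w$ is the stationary Gaussian process with covariance $e^{-|t|/2}$, and $B/q=X/h$ with $h=q/\sqrt w$. We need four facts.

**Fact 1** ([13]). *For each $n\geq 2$, one can couple $e_n$ and $B$ so that $\mathbf P(\sup|e_n-B|>Cn^{-1/2}\log n)\le1/n$.*

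**Fact 2** (maximal Bennett inequality; cf. [20, Chapter 11]). *For $0<v\le1/2$ and $y>0$,*
$$\mathbf P\Bigl(\sup_{u\le v}|N(u)-nu|\ge y\Bigr)\le2\Bigl(1+\frac y{2nv}\Bigr)^{-y/4}.$$

This form follows from Doob's inequality for exponentials of the martingale $(N(u)-nu)/(1-u)$, together with $(1+s)\log(1+s)-s\ge\frac s2\log(1+s)$.

**Fact 3** ([4], [16, Chapter 12], [12]).

*(i) $\mathbf P(\sup_{[0,1]}X\ge b)\le Cbe^{-b^2/2}$ for $b\ge1$.*

*(ii) If $b\to\infty$ and $Tb\phi(b)/2\to\lambda\in(0,\infty)$, then $\mathbf P(\sup_{[0,T]}X<b)\to e^{-\lambda}$.*

*(iii) If $E$ depends on $X$ before time $t$, and $E'$ on $X$ after time $t+g$, then $|\mathbf P(E\cap E')-\mathbf P(E)\mathbf P(E')|\le e^{-g/2}$.*

**Fact 4** (Cameron–Martin formula and Neyman–Pearson lemma). *For a measurable set $E$ of paths on $[t',t'']$ and a smooth function $f$,*
$$\mathbf P(X+f\in E)\le\Phi\bigl(\Phi^{-1}(\mathbf P(X\in E))+\|f\|\bigr),\qquad \|f\|^2=f(t')^2+\int_{t'}^{t''}(f'+f/2)^2 .$$

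For a weight (2.1), let $u_n=(\log n)^8/n$ if $\tau=1/2$, and $u_n=n^{-1/4}$ otherwise. Put $t_n=\log((1-u_n)/u_n)$. Let $M_n^+$ and $M_n$ be the suprema of $e_n/q$ and $|e_n|/q$ over $[u_n,1-u_n]$.

When $\tau=1/2$, we have $h(t)=(a+\log\log(2+2\cosh t))^\sigma$. Shifting $X$ by a multiple of $h$ in Fact 4 gives, for every continuous function $d$, every $x$ and every $\delta>0$,
$$\mathbf P\Bigl(\Bigl|\sup_{|t|\le t_n}\frac{X+d}{h}-x\Bigr|\le\delta\Bigr)\le C\delta L^\sigma\sqrt{\log n}. \tag{6.1}$$
By a union bound, the same estimate holds for $\sup_{|t|\le t_n}|X|/h$.

### 6.2. Proof of Theorem 3.1

Let $v_n$ be the root near zero of $nv+x\sqrt n\,q(v)=1$. Since $q(v)/\sqrt v\to\infty$, we have $nv_n\to0$. Hence $q(v_n)\sim1/(x\sqrt n)$ and $nv_n\sim\theta_n$.

**Lemma 6.1.** *Uniformly for $x$ in compact subsets of $(0,\infty)$, the event $\{\sup_{u\le u_n}e_n/q\ge x\}$ differs from $\{\min U_i\le v_n\}$ by a set of probability $O(\theta_n^2)$. Also, $\mathbf P(\sup_{u\le u_n}(-e_n/q)\ge x)=O(\theta_n^2)$.*

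*Proof.* Put $\theta=nv_n$, $s_j=2^jv_n$ and $y_j=x\sqrt n\,q(s_j)$, for those $j\ge0$ with $s_j\le u_n$. For large $n$ we have $y_0\ge1/2$ and $y_{j+1}\ge2^{\tau/2}y_j$. Fix $j_0$ with $2^{j_0\tau/2}\ge32$.

Two observations fall in $(0,s_{j_0}]$ with probability $O(\theta^2)$. If at most one does, then $e_n/q$ reaches $x$ on this interval exactly when $\min U_i\le v_n$. Moreover, $-e_n/q\le\sqrt n\,u/q(u)=o(1)$ there.

For $j\ge j_0$, Fact 2 bounds the probability that $|e_n|/q$ reaches $x$ on $[s_j,2s_j]$ by
$$p_j=2\bigl(1+y_j/(4ns_j)\bigr)^{-y_j/4}.$$
We split these indices into three groups.

1. If $ns_j\le\sqrt\theta$, then $p_j\le2\theta^{y_j/8}$, with $y_j\ge16$.
2. If $ns_j>\sqrt\theta$ and $y_j\ge4ns_j$, then $p_j\le2^{1-y_j/4}$, with $y_j\ge\theta^{-\tau/4}/2$.
3. If $y_j<4ns_j$, then $p_j\le2\exp\{-x^2q^2(s_j)/(32s_j)\}$.

The first two groups sum to $O(\theta^2)$, because $y_j$ grows geometrically. The third sums to $O(e^{-n^c}\log n)$ if $\tau<1/2$. If $\tau=1/2$, it has $O(L)$ terms, each at most $2e^{-cL}$. Both bounds are $O(\theta^2)$. ∎

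**Lemma 6.2.** *If $\tau=1/2$ and $x>x_0$, then $\mathbf P(M_n^+<x)=G(x)+O(e^{-L^{1/5}})$, and likewise for $M_n$ and $H$. For $q_a$, these estimates are uniform in $x\in\mathbb R$, and $G(\sqrt2)=0$.*

*Proof.* By Fact 1 and (6.1), replacing $e_n$ by $B$ changes either probability by $O((\log n)^{-2})$, uniformly in $x$.

Let $\eta=L^{-1/2}$. By Fact 3(i), the probability that $|X(t)|\ge(\sqrt2+\eta)\sqrt{\log|t|}$ for some $|t|\ge t_n$ is at most
$$C\sum_{j\ge t_n-1}j^{-1-\sqrt2\eta}\sqrt{\log j}\le C\eta^{-3/2}t_n^{-\eta}\le CL^{3/4}e^{-\sqrt L}.$$
This proves the estimates for fixed $x>x_0$. For $q_a$, it proves them uniformly in $x\ge\sqrt2+\eta$. It remains to show that, for $q_a$,
$$\mathbf P\bigl(X\le(\sqrt2+\eta)h\text{ on }[0,t_n]\bigr)=O(e^{-L^{1/5}}). \tag{6.2}$$

Let $g=4\log L$, and consider the integers $j$ with $\sqrt L/2\le\log(jg)\le\sqrt L$. The variables
$$Z_j=\frac{X(jg)-L^{-2}X((j-1)g)}{\sqrt{1-L^{-4}}}$$
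are independent and standard normal. All the $X((j-1)g)$ exceed $-L$, except with probability at most $e^{\sqrt L-L^2/2}$. When they do, the event in (6.2) forces
$$Z_j\le\sqrt{2\log(jg)}+CL^{-1/4}\quad\text{for every such }j.$$
Each of these inequalities fails with probability at least $cL^{-1/4}/(jg)$. These lower bounds sum to at least $cL^{1/4}/\log L$, and (6.2) follows by independence. ∎

We can now verify that $G$ and $H$ are continuous for all weights (2.1). Suprema over compact $t$-intervals have no atoms, by Fact 4. For $x>x_0$, the supremum over $|t|\ge T$ reaches $x$ with probability tending to zero as $T\to\infty$, by the law of the iterated logarithm. Finally, $H(x_0)\le G(x_0)=0$, which is obvious when $x_0=0$.

**Lemma 6.3.** *If $\tau<1/2$ and $x>0$, then $\mathbf P(M_n^+<x)=G(x)+O(n^{-1/2})$, and likewise for $M_n$ and $H$.*

*Proof.* We first treat $u\ge1/2$. For $s\ge1$, put
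$$W_n(s)=(1+s)\,e_n\Bigl(\frac s{1+s}\Bigr),\qquad f(s)=x(1+s)\,q\Bigl(\frac s{1+s}\Bigr),$$
and let $\bar s=n^{1/4}-1$. The same change of variables turns $B$ into a Wiener process $W$. The function $f$ is bounded away from zero, eventually increasing, and regularly varying with index $1-\tau>1/2$. Each of its derivatives is bounded.

Fact 2, applied to the variables $1-U_i$, gives
$$\mathbf P\Bigl(\sup_{[s,2s]}|W_n|/f\ge1/4\Bigr)\le Ce^{-s^c},\qquad1\le s\le\bar s. \tag{6.3}$$

Let $\mathcal D$ be one of the domains $\{\xi<f(s)\}$, $\{\xi>-f(s)\}$ and $\{|\xi|<f(s)\}$. Let $V(s,\xi)$ be the probability that $W$, started from $\xi$ at time $s$, is ever outside $\mathcal D$. Then $V_s+\frac12V_{\xi\xi}=0$ in $\mathcal D$, and $V$ tends to one at the lateral boundary.

We use the local Schauder estimates [15, Chapter IV, §10]. Consider a bounded solution of $V_s+\frac12V_{\xi\xi}+b(s)V_\xi=0$ in a rectangle, with $b$ smooth. On a smaller rectangle, each derivative is bounded by $C\sup|V|$. This remains true up to a lateral side on which $V$ is constant. The constant $C$ depends only on the order of the derivative, the rectangles, and bounds for finitely many derivatives of $b$.

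Flattening the boundary of $\mathcal D$ produces such an equation with $b=\pm f'$, so the estimates are uniform in $s$. Moreover, $V(s,\xi)\le Ce^{-s^c}$ for $|\xi|\le2f(s)/3$, by the reflection principle on dyadic time intervals. Hence, for $k=1,2,3$,
$$|\partial_\xi^kV|\le C\ \text{ on }\overline{\mathcal D},\qquad|\partial_\xi^kV|\le Ce^{-s^c}\ \text{ if }|\xi|\le f(s)/2. \tag{6.4}$$
If $\mathcal D$ has an upper boundary, continue $V$ across it by its cubic Taylor polynomial in $\xi$. Call the resulting function $\tilde V$.

The process $W_n$ is a Markov martingale with $\mathbf EW_n(s)^2=s$. Its jumps have size $\Delta=(1+s)/\sqrt n$, which is at most $n^{-1/4}$ for $s\le\bar s$. In state $\xi$ there remain $(n-\sqrt n\,\xi)/(1+s)$ observations, each with hazard rate $1/(1+s)$. Its generator is therefore
$$\mathcal A\varphi(\xi)=(1-\xi/\sqrt n)\,\Delta^{-2}\bigl[\varphi(\xi+\Delta)-\varphi(\xi)-\Delta\varphi'(\xi)\bigr].$$
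Taylor's formula and (6.4) give, in $\mathcal D$ and for $s\le\bar s$,
$$|(\partial_s+\mathcal A)\tilde V|\le Cn^{-1/2}(s+|\xi|)\bigl(e^{-s^c}+\mathbb I\{|\xi|>f(s)/4\}\bigr).$$
Put $\xi=W_n(s)$ on the right. By (6.3) and the Cauchy–Schwarz inequality, its expectation integrates over $[1,\bar s]$ to $O(n^{-1/2})$.

Let $E$ be the event that $W_n$ is outside $\mathcal D$ at some time in $[1,\bar s]$. Let $\zeta$ be the first such time, with $\zeta=\bar s$ on $E^c$. Suppose that the starting point lies in $\mathcal D$.

- On $E$, the overshoot is at most one jump, so $|\tilde V(\zeta,W_n(\zeta))-1|\le C\zeta/\sqrt n$. Summing (6.3) over dyadic intervals gives $\mathbf E[\zeta\,\mathbb I_E]\le C$.
- On $E^c$, the value $V(\bar s,W_n(\bar s))$ contributes at most $Ce^{-n^c}$ in expectation.

Dynkin's formula now yields
$$\mathbf E\bigl|\mathbf P(E\mid W_n(1))-V(1,W_n(1))\bigr|=O(n^{-1/2}). \tag{6.5}$$
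Starting points outside $\mathcal D$ contribute nothing, since both terms then equal one.

Given $W_n(1)$, the two halves of $e_n$ are independent. The left half is handled by applying (6.5) to the sample $1-U_i$, which reverses the sign of the process and reflects $\mathcal D$. Thus each probability in the lemma equals
$$\mathbf E\bigl(1-V(1,W_n(1))\bigr)^2+O(n^{-1/2})$$
for the appropriate domain.

The function $(1-V(1,\cdot))^2$ has bounded variation: it is monotone in the one-sided case, and Lipschitz with compact support in the two-sided case. By the Berry–Esseen theorem, we may replace the standardized binomial variable $W_n(1)$ by $W(1)$ at cost $O(n^{-1/2})$. The expectation then equals $G(x)$ or $H(x)$. ∎

*Proof of Theorem 3.1.* By Lemma 6.1 and the Bonferroni inequalities,
$$\mathbf P(T_n^+<x)=\mathbf P(M_n^+<x)-nv_n\,\mathbf P(M_n^+<x\mid U_1\le v_n)+O(\theta_n^2).$$
Changing $U_1$ alters $M_n^+$ by at most $C/\sqrt{nu_n}=o(1)$. The conditional probability therefore tends to $G(x)$, and Lemmas 6.2 and 6.3 give the first expansion. For $T_n$, the event $\{\max U_i\ge1-v_n\}$ contributes a second, equal term.

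Now let $q=q_a$, and fix $A>1$. The expansion has remainder $o(1/L)$ uniformly on $[1,A]$. For $x<1$, we have $G(x)=0$ and $\mathbf P(T_n^+<x)\le\mathbf P(M_n^+<1)=o(1/L)$. For $x>A$, Lemma 6.1 at level $A$ gives
$$0\le\mathbf P(M_n^+<x)-\mathbf P(T_n^+<x)\le\frac{1+o(1)}{A^2L}.$$
Apply the uniform part of Lemma 6.2, and let $A\to\infty$. The two-sided case is the same. ∎

### 6.3. Estimates under the alternative

We drop the index $n$ from $\mu$, $\varepsilon$, $\ell$ and $K$, and set $\nu=1$ in the normal model. For fixed $\delta>0$,
$$\begin{aligned}
\bar F_0(z)&=C_0z^{\nu-2}e^{-z^2/2}(1+O(z^{-2})),&&z\to\infty,\\
\bar F_\mu(z)&=\Bigl(\frac z\mu\Bigr)^{(\nu-1)/2}\frac{\phi(z-\mu)}{z-\mu}(1+O(\mu^{-2})),&&\text{uniformly in }z\ge(1+\delta)\mu.
\end{aligned} \tag{6.6}$$
In the normal model this is Mills' ratio. In the other model, the second line follows by integrating the density $z^{\nu/2}\mu^{1-\nu/2}e^{-(z^2+\mu^2)/2}I_{\nu/2-1}(\mu z)$, with $I_{\nu/2-1}(y)=e^y(2\pi y)^{-1/2}(1+O(1/y))$.

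Put $R=\bar F_\mu/\sqrt{\bar F_0}$. Then $R(2\mu)=e^{\mu^2/2}\mu^{O(1)}$ and, for $z\ge(1+\delta)\mu$,
$$\frac{R(z)}{R(2\mu)}=\frac{\sqrt{z\mu/2}}{z-\mu}\,e^{-(z-2\mu)^2/4}(1+O(\mu^{-2})). \tag{6.7}$$
For smaller $z$ we have $R(z)\le e^{(1+\delta)^2\mu^2/4}\mu^{O(1)}$. Taking $\delta$ small gives two consequences. First,
$$R(z)\le CR(2\mu)e^{-c(z-2\mu)^2},\qquad z\ge0. \tag{6.8}$$
Second, if $z_n/\mu$ tends to a point of $(1,2)$, then $R(z)\le CR(z_n)$ for all $z\le z_n$.

Since $K(u)-u\le K(u)(1-u)$, the standardized drift satisfies
$$0\le d(u):=\frac{\sqrt n\,\varepsilon(K(u)-u)}{\sqrt w}\le\sqrt n\,\varepsilon R(z(u)).$$

We generate the alternative sample by replacing each $U_i$, independently with probability $\varepsilon$, by a fresh variable with distribution function $K$. Let $S(u)$ count the inserted points in $(0,u]$, and $S_0(u)$ the removed ones. Then $n\mathbb G_n=N+S-S_0$, and $S$ is independent of $(U_i)$.

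For every $A\ge0$,
$$\mathbf E\sup_{u:\,|z(u)-2\mu|\ge A}\frac{(S(u)-S_0(u))_+}{\sqrt{nw}}\le CD_n\mu e^{-cA^2}+C\sqrt n\,\varepsilon. \tag{6.9}$$
Indeed, a dyadic block $[v/2,v]\subset(0,1/2]$ contributes at most $2\mathbf ES(v)/\sqrt{nv}=2\sqrt n\,\varepsilon R(z(v))$. The function $z$ varies by $O(1)$ on each block, and $O(k+1)$ blocks have $z(v)\in[k,k+1]$. Summing (6.8) gives the first term. For $u>1/2$, bound $S-S_0$ by the number of removed points above $u$, and sum over dyadic blocks in $1-u$.

From now on, $u_n=(\log n)^8/n$. Suppose that $\sqrt n\,\varepsilon\to0$ and that $\sqrt n\,\varepsilon K(u)\le L^C\sqrt u$ for $u\ge u_n$. Then, with probability tending to one,
$$\sup_{u_n\le u\le1-u_n}\Bigl|\frac{\sqrt n(\mathbb G_n(u)-u)}{\sqrt w}-X-d\Bigr|\le\frac C{\log n}, \tag{6.10}$$
where $X$ may be taken independent of $S$.

To see this, use Fact 1 for $N$. The processes $S(u)$ and $S_0(u)$ have the laws of $N(\varepsilon K(u))$ and $N(\varepsilon u)$. On a block $[v/2,v]$ with $u_n\le v\le1/2$, Fact 2 shows that either of them deviates from its mean by $\sqrt{nv}/\log n$ with probability at most $2\exp\{-c(\log n)^2/L^C\}$. There are $O(\log n)$ blocks. For $u>1/2$, count points from the right and use $1-K(u)\le1-u$.

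### 6.4. Proof of Theorem 4.1

**Step 1: reductions.** Passing to subsequences, assume that $x_n\to x>x_0$, $\lambda_n\to\lambda$ and $m_n\to m$, with $\lambda,m\in[0,\infty]$. Since $K(u)\ge u$, the power is nondecreasing in $\varepsilon$.

It suffices to treat $\lambda<\infty$ when $r\le1/4$, and $m<\infty$ when $r>1/4$. The infinite cases follow by decreasing $\varepsilon$ until $\lambda_n$, or $m_n$, equals an arbitrarily large constant.

Put $\bar v=1/(nx_n^2L^{2\sigma})$ and $\gamma_n=1-\sqrt{r_n}$, with limit $\gamma$. On $[\bar v/\log n,u_n]$ we have $z(u)=\sqrt{2\log n}+O(L/\sqrt{\log n})$. Hence, by (6.6) and (2.1), uniformly on this interval,
$$n\varepsilon K(u)\sim m_n(u/\bar v)^{\gamma_n},\qquad x\sqrt n\,q(u)\sim(u/\bar v)^{1/2}. \tag{6.11}$$

If $r\le1/4$, then $D_n=O(L^\sigma)$, and (6.8) verifies the hypotheses of (6.10). If $r=1/4$, we also have $z(\bar v)-2\mu\to0$. Then (6.7) gives $m_n\sim D_n/(xL^\sigma)$, so $m<\infty$.

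If $r>1/4$, then $\gamma<1/2$, and (6.11) gives $\sqrt n\,\varepsilon R(z(u_n))\to0$. Since $z(u_n)/\mu\to r^{-1/2}\in(1,2)$, it follows that $\sqrt n\,\varepsilon K(u)/\sqrt u\to0$ uniformly on $[u_n,1)$. So (6.10) applies, and $d\to0$ uniformly there.

**Step 2: separation into independent parts.** Since $n\varepsilon u_n\to0$, with probability tending to one we have $S_0=0$ on $(0,u_n]$ and $S=S_0$ on $[1-u_n,1)$. By Lemma 6.1, the supremum of $|e_n|/q$ over these two intervals tends to zero in probability. Define the independent variables
$$T'=\sup_{u\le u_n}\frac{S(u)}{\sqrt n\,q(u)},\qquad T''=\sup_{|t|\le t_n}\frac{X+d}h .$$
By (6.10) and (6.1),
$$\mathbf P(T_n^+<x_n)=\mathbf P\bigl(T'+o_P(1)<x,\ T''<x_n\bigr)+o(1). \tag{6.12}$$

**Step 3: the limit of $T'$.** If $r<1/4$, then (6.9) with $A=c\mu$ shows that $T'\to0$ in probability.

Let $r\ge1/4$ and $m>0$. Map the inserted points in $(0,u_n]$ by $u\mapsto n\varepsilon K(u)$. We obtain a binomial number of independent uniform points in $(0,Q_n]$, where $Q_n=n\varepsilon K(u_n)\to\infty$ and $\log Q_n=O(L)$. In total variation, they are within $Q_n^2/n\to0$ of the points $\Gamma_k\le Q_n$.

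With probability tending to one, no point is inserted below $\bar v/\log n$. Hence (6.11) gives
$$T'=(x+o_P(1))\max_{k:\,\Gamma_k\le Q_n}k\,(m_n/\Gamma_k)^{1/(2\gamma_n)}.$$
The maximum converges almost surely to $\sup_kk(m/\Gamma_k)^{1/(2\gamma)}$. For $r>1/4$, this follows from $\Gamma_k/k\to1$. For $r=1/4$, we may first replace $\gamma_n$ by $1/2$, because $(\gamma_n-1/2)\log Q_n\to0$.

If $\gamma<1/2$, the infimum of $\Gamma_k/k^{2\gamma}$ is attained, so its law has no atoms. If $\gamma=1/2$, we use the classical identity $\mathbf P(\Gamma_k>mk\text{ for all }k)=(1-m)_+$ (see [19]). In both cases the limit of $T'$ has no atom at $x$, and
$$\mathbf P(T'<x)\to\Psi_\gamma(m).$$
If $m=0$, monotonicity in $\varepsilon$ gives $T'\to0$ in probability.

**Step 4: the limit for $T''$.** If $r>1/4$, Step 1 gives $\mathbf P(T''<x_n)\to1-\alpha$.

Let $r\le1/4$ and $\lambda>0$. Then
$$D_n=\kappa_n+O(\log\ell/\sqrt\ell)\asymp\ell^\sigma .$$
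Let $t^*=2\mu^2+O(\ell)$ be the time corresponding to $z=2\mu$. Write $t=t^*+2\mu y$, and let $J$ be the window $|y|\le\ell$. In this window, (6.6) gives $z-2\mu=y+O(\ell^2/\mu)$.

Outside $J$, the drift $d$ tends to zero uniformly, by (6.8). The probability of no crossing on $|t|\le t^*/2$ therefore tends to $1-\alpha$. A crossing anywhere else outside $J$ has probability $o(1)$, since $x>x_0$. By Fact 3(iii), the paths on $|t|\le t^*/2$ and on $J$ are asymptotically independent.

On $J$, by (6.7), the boundary for $X$ is
$$b(t)=x_nh(t)-d(t)=b_0+D_n(1-e^{-y^2/4})+O(\mu^{-1/2}),\qquad b_0=\sqrt\ell-(D_n-\kappa_n).$$
Put $s=y\sqrt{b_0D_n}$. One unit of $s$ corresponds to $\Lambda=2\mu/\sqrt{b_0D_n}\to\infty$ units of $t$. Since $e^{\ell/2}=\sqrt2\,\mu$ and $b_0^2/2=\ell/2-\sqrt\ell(D_n-\kappa_n)+o(1)$, we obtain
$$\tfrac12\Lambda b_0\phi(b_0)\to\frac{\lambda}{\sqrt{4\pi}}. \tag{6.13}$$

We bound the outer parts of $J$ by summing Fact 3(i) over unit intervals.

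- For $1\le|y|\le\ell$, we have $b\ge(1+c)\sqrt\ell$. The crossing probability is $O(\mu\ell^{3/2}e^{-(1+c)^2\ell/2})=o(1)$.
- For $|y|\le1$, we have $b\ge b_0+(s^2/5-o(1))/b_0$. By (6.13), a crossing with $|s|\ge A$ has probability at most $C\int_{|s|\ge A-1}e^{-s^2/6}\,ds$.

For $|s|\le A$, we have $b=b_0+(s^2/4+o(1))/b_0$ uniformly. Partition $[-A,A]$ into finitely many intervals. On each of them, bound $s^2/4+o(1)$ above and below by constants.

Consider an interval of $s$-length $\delta$ and the level $b_0+k/b_0$. By Fact 3(ii) and (6.13), the probability of no crossing tends to $\exp(-\lambda\delta e^{-k}/\sqrt{4\pi})$. Deleting gaps of $t$-length $\sqrt\Lambda$ between the intervals changes these probabilities by $o(1)$. By Fact 3(iii), the limits therefore multiply.

Now refine the partition and let $A\to\infty$. If $r<1/4$, then $J\subset[0,t_n]$, and the probability of no crossing in $J$ tends to
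$$\exp\Bigl(-\frac\lambda{\sqrt{4\pi}}\int_{\mathbb R}e^{-s^2/4}\,ds\Bigr)=e^{-\lambda}.$$
If $r=1/4$, then $t_n-t^*=O(L)=o(\Lambda)$. Only $s\le o(1)$ is then included in $T''$, and the limit is $e^{-\lambda/2}$.

Thus $\mathbf P(T''<x_n)$ tends to $(1-\alpha)e^{-\lambda}$ or $(1-\alpha)e^{-\lambda/2}$, respectively. The case $\lambda=0$ follows because $T''$ is monotone in $\varepsilon$. Substituting Steps 3 and 4 into (6.12) completes the proof. ∎

### 6.5. Proof of Theorem 4.2

Note that $q\ge c\sqrt w$ for every EFKP weight.

**(a), sufficiency.** Take $u=n^{-s}$ with $s=\min(4r,1)$. By (6.6), the binomial variable $n\mathbb G_n(u)$ has mean $nu+\Delta$, where
$$\Delta=n^{1-\beta-(\sqrt s-\sqrt r)^2+o(1)}.$$
The exponent of $\Delta/\sqrt{nu}$ is $r-\beta+1/2$ if $r\le1/4$, and $1-\beta-(1-\sqrt r)^2$ otherwise. It is positive when $r>\rho(\beta)$. Since $nu\ge1$ and $\sqrt n\,q(u)=n^{o(1)}\sqrt{nu}$, Chebyshev's inequality gives full power. This is the argument of [7, 21].

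**(a), necessity.** If the condition fails, then $q(v_k)\ge v_k^{p}$ for some $p\in(0,1/2)$ and some sequence $v_k\to0$. Fix $0<\delta<(1/2-p)/4$, and take $n=\lfloor v_k^{-1/(1/2+\delta)}\rfloor$. By monotonicity of $q$,
$$q(u)\ge n^\delta\sqrt u\quad\text{on }I=[n^{-1/2-\delta},n^{-1/2+\delta}].$$

Choose $r=1/8$ and $\beta=5/8-\eta$. Then $r>\rho(\beta)$ and $D_n=n^{\eta+o(1)}$. Outside $I$ we have $|z(u)-2\mu|\ge(\delta/2)\sqrt{\log n}$. Apply (6.9) with this value of $A$ outside $I$, and with $A=0$ on $I$. For small $\eta>0$, we obtain
$$\sup_u\frac{(S(u)-S_0(u))_+}{\sqrt n\,q(u)}\to0\quad\text{in probability}.$$
Along this subsequence $T_n^+(q)\le\sup e_n/q+o_P(1)$, so the power is at most $\alpha+o(1)$.

**(b)** Fix $\delta>0$. The event $\min U_i\le n^{-1-\delta}$ has probability asymptotic to $n^{-\delta}$. On this event, $T_n^+(q)\ge n^{\delta/2+o(1)}>\log n$. The Gaussian process $B/q$ is almost surely bounded, so Fernique's theorem gives $1-G(\log n)\le Ce^{-c(\log n)^2}$. The distance in (b) is therefore at least $n^{-\delta}/2$ for large $n$.

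**(c)** Choose $b$ with $\limsup D_n/\sqrt L<b<\sqrt2-1$. Then choose $\delta>0$ such that $b'=b\sqrt{1+\delta/4}<\sqrt2-1$. Let $J_n$ be the window of Step 4.

By (6.9) with $A=\ell/2$, the probability of rejection outside $J_n$ is at most $\alpha+o(1)$. By (6.7) and (6.10), rejection inside $J_n$ implies
$$\sup_{J_n}\,(X+b\sqrt L-xh)\ge0, \tag{6.14}$$
apart from an event of probability $o(1)$. We find a subsequence along which (6.14) has vanishing probability.

Divide the time axis into cells of length $\delta$. Let $p_i$ be the probability that the supremum of $X-xh$ over cell $i$ is nonnegative. For large $T$, split the cells in $[T,2T]$ into $O(\log T)$ classes, so that cells in one class are at least $10\log T$ apart. For each class, Fact 3(iii) gives
$$1-\alpha\le\prod_i(1-p_i)+O(T^{-4}).$$
Thus $\sum p_i\le C$ in each class, and $\sum p_i\le C\log T$ over all cells in $[T,2T]$.

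The centres of the windows $J_n$ tend to infinity with increments tending to zero. A window centred in $[T,2T]$ has length of order $\sqrt T\log T$, and its index satisfies $L=\log T+O(1)$. We can therefore choose windows that meet disjoint sets of cells and together cover a fixed fraction of $[T,2T]$. For one of these windows, the average of the $p_i$ is at most $C\log T/T$.

On a cell, the constant function $b\sqrt L$ has norm $b'\sqrt L$ in Fact 4. The function $p\mapsto\Phi(\Phi^{-1}(p)+b'\sqrt L)$ is increasing and concave. By the union bound and Jensen's inequality, the probability of (6.14) for this window is at most
$$T^{1/2+o(1)}\,\Phi\bigl(\Phi^{-1}(C\log T/T)+b'\sqrt L\bigr)=T^{1/2-(\sqrt2-b')^2/2+o(1)}.$$
This tends to zero as $T\to\infty$, which provides the subsequence.

**(d)** By the law of the iterated logarithm, $\sup B/q_a$ decreases almost surely to $\sqrt2$ as $a\to\infty$. For large $a$, the critical value therefore satisfies $x<\sqrt2+\eta$. Since $\kappa_n\sim(x-1)\sqrt L$, we have $\lambda_n\to\infty$, and Theorem 4.1 gives full power. ∎

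## 7. Concluding remarks

Against sparse mixtures, the CsCsHM test has three asymptotically independent ways to reject. The centre of the sample supplies the level $\alpha$. A window around the threshold $2\mu_n$ supplies a double-exponential power curve, and the strongest signals supply a Poisson crossing probability. All three are visible at $r=1/4$.

The iterated-logarithm weights approach the best threshold constant available to any EFKP weight for $r<1/4$. Their null distributions, however, converge only at the rate $1/\log\log n$. No other EFKP weight can restore a polynomial rate in Kolmogorov distance while still attaining the Ingster boundary.
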